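# Optimal β-mixing rates for point processes in terms of their intensity functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poinas bounded the β-mixing coefficients of a point process, between sets of finite volume, by a series in its intensity functions $\rho_n$. We determine what these functions say about β-mixing when the series diverges. Suppose that $\rho_n=O(M_n)$ with $M_n/n!$ log-convex. If $\sum M_n^{-1/(2n)}=\infty$, then β-mixing is equivalent to the decay of each term of the series, and this condition cannot be weakened. For $M_n=\lambda^n(n!)^a$ with $1\le a\le2$, we turn a rate of decay of correlations into a β-mixing rate. Under a mild regularity assumption on the decay, stationary examples show that the exponent found for $a=1$ is exact, and that the rates for $1<a\le2$ are optimal up to a constant in the exponent.

## 1. Introduction

Weak dependence of a spatial point process is commonly expressed in one of two ways. The first is that the intensity functions nearly factorize over distant groups of points [1]. The second is that the β-mixing coefficients are small, which controls all bounded functionals at once and allows coupling arguments [2, 5]. Poinas [11] showed how to pass from the first to the second. If the number of points $N$ in each bounded set satisfies $\mathbb E[4^N]<\infty$, then
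$$\beta(A,B)\le\frac12\sum_{m,n\ge0}\frac{2^{m+n}}{m!\,n!}\int_{A^m\times B^n}|\rho_{m+n}(x,y)-\rho_m(x)\rho_n(y)|\,dx\,dy.\tag{1}$$

This is effective when the intensity functions and the integrands grow like $\lambda^n(n!)^a$ with $a<1$. The same restriction appears in [1] for general stabilizing statistics. For $a=1$, which is the case of permanental processes, the series may diverge on large sets. For $a>1$ it may diverge on all sets. We ask whether decay of correlations still forces β-mixing in this range, and at what rate.

The answer changes at $a=1$ and at $a=2$. Suppose for instance that correlations decay like $e^{-r}$. For $a=1$ the β-mixing coefficients still decay exponentially, but beyond a critical volume the exponent is reduced by an explicit factor. For $1<a<2$ they are $O(\exp(-cr^{2/a-1}))$, and for $a=2$ they are $O(r^{-c})$. Stationary processes exhibit each of these losses. For $a>2$ mixing can fail altogether. As in [11], all our results concern two sets of finite volume.

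The growth $(n!)^2$ is familiar from the moment problem: up to this order, the intensity functions determine the law [9], and the method of moments gives weak convergence [15]. Here we need total variation estimates that are uniform over all sets of given volume. We obtain them by deforming the lower sum transform of [11] along a complex curve, which reduces the problem to one complex variable. We then use ideas from population recovery, where complex interpolation was introduced in [10]. The three-lines argument between tangent circles is used for generating functions of integer variables in [12]. Its extremal functions, and its combination with a tail truncation, appear in [7].

Section 2 sets the notation and defines the weighted lower sum transform. Section 3 extends (1) to a one-parameter family of inequalities and characterizes β-mixing. The rates are derived in Section 4, and their optimality is proved in Section 5.

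## 2. Preliminaries

### 2.1. Intensities of point processes

Let $X$ be a simple point process on $\mathbb R^d$. We write $\mu$ for the Lebesgue measure and $N(A)=|X\cap A|$. We assume that $X$ has intensity functions $\rho_n$ of all orders, defined by
$$\mathbb E\sum_{Z\subset X,\ |Z|=n}g(Z)=\frac1{n!}\int g(x)\rho_n(x)\,dx$$
for measurable $g\ge0$. Tuples are identified with configurations, $\rho_0=1$, and every zeroth power equals $1$.

A positive sequence $(M_n)_{n\ge0}$ is *admissible* if $M_0=1$ and $M_n/n!$ is log-convex. Examples are $M_n=\lambda^n(n!)^a$ with $a\ge1$. For an admissible sequence, $M_n^{1/n}$ is nondecreasing and
$$\binom{m+n}{m}M_mM_n\le M_{m+n}.\tag{2}$$
Our growth condition is that, for some $C_0\ge1$,
$$\rho_n\le C_0M_n\quad\text{for all }n.\tag{G}$$

The letters $C,c$ denote positive constants that may change from line to line. In Sections 2–4 they depend only on $C_0$, on $(M_n)$ and on the volume bounds $p,q$.

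Assume (G) and $\mu(A)\le p$. By (2), for $k\le n$,
$$\mathbb E\binom{N(A)}k\le C_0p^k\frac{M_k}{k!}\le C_0p^kM_1^{k-n}\frac{M_n}{n!}.$$
Since $N^n\le\sum_{k\le n}k^n\binom Nk$, it follows that
$$\mathbb E[N(A)^n]\le C^nM_n.\tag{3}$$

We will use Carleman's theorem [13, Chapter 4]: two finite measures on $[0,\infty)$ with the same moments $s_n$, $n\ge0$, coincide if $\sum_{n\ge1}s_n^{-1/(2n)}=\infty$. To shift indices in this condition, note that for positive $x_n$,
$$\sum x_n=\infty\quad\Longrightarrow\quad\sum x_n^{1+1/n}=\infty,\tag{4}$$
because $x_n^{1+1/n}\ge x_n/2$ whenever $x_n\ge2^{-n}$.

### 2.2. Mixing

Let $A,B$ be disjoint bounded Borel sets and let $X'$ be an independent copy of $X$. Denote by $\nu$ the law of $X\cap(A\cup B)$ minus the law of $(X\cap A)\cup(X'\cap B)$. Then
$$\beta(A,B)=\frac12\sup_{\|f\|_\infty\le1}\Big|\int f\,d\nu\Big|,$$
where $f$ ranges over real measurable functions of finite configurations.

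Let $\mathcal S_{p,q}(r)$ be the set of such pairs $(A,B)$ with $\mu(A)\le p$, $\mu(B)\le q$ and $\operatorname{dist}(A,B)>r$. Let $\beta_{p,q}(r)$ be the supremum of $\beta(A,B)$ over $\mathcal S_{p,q}(r)$. The process is *β-mixing* if $\beta_{p,q}(r)\to0$ as $r\to\infty$ for all finite $p,q>0$.

We group the terms of (1) by their order:
$$D_k(A,B)=\sum_{m+n=k}\frac1{m!\,n!}\int_{A^m\times B^n}|\rho_{m+n}(x,y)-\rho_m(x)\rho_n(y)|\,dx\,dy.$$
Thus $D_0=D_1=0$. Splitting a configuration into its parts in $A$ and in $B$ gives
$$D_k(A,B)=\sup_{\|g\|_\infty\le1}\Big|\int\sum_{Z\subset\xi,\ |Z|=k}g(Z)\,d\nu(\xi)\Big|,\tag{5}$$
where $g$ may be real or complex.

### 2.3. Weighted lower sum transform

**Definition 2.1.** For $u,v\in\mathbb C$ and a function $f$ of finite configurations, set
$$\Lambda_{u,v}f(\xi)=\sum_{Z\subset\xi}u^{|\xi\setminus Z|}v^{|Z|}f(Z).$$

The operators $\Lambda_{1,1}$ and $\Lambda_{-1,1}$ are the lower sum and the lower difference used in [11], and $\Lambda_{0,1}$ is the identity. The binomial formula gives
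$$|\Lambda_{u,v}f(\xi)|\le(|u|+|v|)^{|\xi|}\|f\|_\infty,\qquad\Lambda_{u,v}f(\xi)=\sum_{Z\subset\xi}\Lambda_{u-1,v}f(Z).\tag{6}$$

## 3. β-mixing of point processes with fast-growing intensity functions

Our first result allows the number $2$ in (1) to be replaced by any smaller positive number, at the price of an exponent.

**Theorem 3.1.** *Let $0<t\le2$ and $\gamma(t)=t^2/(2+t)$. Let $A,B$ be disjoint bounded Borel sets such that*
$$E_t:=\mathbb E\big[(1+t)^{N(A\cup B)}\big]+\mathbb E\big[(1+t)^{N(A)}\big]\,\mathbb E\big[(1+t)^{N(B)}\big]<\infty.$$
*Then*
$$\beta(A,B)\le\frac12\,E_t^{\,1-\gamma(t)}\Big(\sum_{k\ge2}t^kD_k(A,B)\Big)^{\gamma(t)}.$$

The choice $t=2$ is (1). The second result needs neither an exponential moment nor a convergent series.

**Theorem 3.2.** *Assume (G) for an admissible sequence with $\sum_{n\ge1}M_n^{-1/(2n)}=\infty$, and let $p,q>0$. Then $\beta_{p,q}(r)\to0$ as $r\to\infty$ if and only if*
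$$\sup_{(A,B)\in\mathcal S_{p,q}(r)}D_k(A,B)\longrightarrow0\quad\text{for every }k.$$

Both proofs rest on a curve through $(u,v)=(0,1)$ along which the two formulas in (6) can be used together. It is a complex geodesic of a ball $|u|+|v|<R$. Such geodesics are studied in [4], but we only need a direct computation.

**Lemma 3.3.** *For $R\ge1$, let*
$$v(z)=\Big(\frac{R-z}{R+1}\Big)^2,\qquad u(z)=z+v(z).$$
*Then $u(-1)=0$ and $v(-1)=1$. Moreover, for every $b\in[0,R)$,*
$$|u(z)-b|+|v(z)|\le R-b\quad\text{whenever }|z-b|\le R-b.$$

*Proof.* The values at $-1$ are immediate. If $z=b+(R-b)e^{iy}$, then $v(z)=-\tau(z-b)$, where
$$\tau=\frac{4(R-b)\sin^2(y/2)}{(R+1)^2}\in[0,1].$$
Hence $u(z)-b=(1-\tau)(z-b)$, and the inequality is an equality on the circle. It extends to the disc because its left side is subharmonic. ∎

For $R=1$, this curve replaces $\nu$ by a sequence of numbers.

**Lemma 3.4.** *Assume (G) for an admissible sequence. Let $(A,B)\in\mathcal S_{p,q}(r)$ and let $f$ be real with $\|f\|_\infty\le1$. There is a real sequence $(h_j)_{j\ge0}$ such that $\int f\,d\nu=\sum_j(-1)^jh_j$ and, for all $n\ge0$,*
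$$\sum_j|h_j|\,j^n\le C^{n+1}M_{n+1},\qquad\Big|\sum_jh_j\,j^n\Big|\le\sum_{k\le n}(2k)^nD_k(A,B).$$

*Proof.* Take $R=1$ in Lemma 3.3 and put $P_\xi(z)=\Lambda_{u(z),v(z)}f(\xi)$. This is a real polynomial of degree at most $2|\xi|$, and $P_\xi(-1)=f(\xi)$. By (6) and the case $b=0$ of the lemma, it is bounded by $1$ on the unit disc. Its coefficients are therefore bounded by $1$.

Let $h_j$ be the $\nu$-integral of the $j$-th coefficient of $P_\xi$. By (3),
$$\sum_j|h_j|j^n\le\int(2|\xi|+1)^{n+1}\,d|\nu|(\xi)\le C^{n+1}M_{n+1}.$$
Fubini's theorem gives $\int f\,d\nu=\sum_j(-1)^jh_j$. Together with (6), it also gives
$$\sum_jh_jj^n=\int\sum_{Z\subset\xi}g_n(Z)\,d\nu(\xi),\qquad g_n(Z)=\frac{d^n}{ds^n}\Big|_{s=0}\Lambda_{u(e^s)-1,\,v(e^s)}f(Z).$$

The functions $u(e^s)-1=(e^s-1)(e^s+3)/4$ and $v(e^s)=(e^s-1)^2/4$ have nonnegative Taylor coefficients, and their sum is $(e^{2s}-1)/2$. So for $|Z|=k$, the number $|g_n(Z)|$ is at most the $n$-th derivative of $((e^{2s}-1)/2)^k$ at $0$. This derivative vanishes if $k>n$ and is at most $(2k)^n$ otherwise. We conclude by (5). ∎

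*Proof of Theorem 3.1.* Take $R=1+t$ in Lemma 3.3. For $\|f\|_\infty\le1$, set
$$h(z)=\int\Lambda_{u(z),v(z)}f\,d\nu,$$
so that $h(-1)=\int f\,d\nu$. For $|z|\le R$, the integrand is bounded by $R^{|\xi|}$. Hence $h$ is holomorphic in this disc, continuous up to its boundary, and bounded by $E_t$.

For $|z-1|\le t$, the case $b=1$ of the lemma gives $|\Lambda_{u(z)-1,v(z)}f(Z)|\le t^{|Z|}$. These bounds sum over $Z\subset\xi$ to $(1+t)^{|\xi|}$, which is $|\nu|$-integrable. We may thus integrate the second formula in (6) term by term, and (5) yields
$$|h(z)|\le S_t:=\sum_kt^kD_k(A,B)\qquad\text{for }|z-1|\le t.$$

The two discs are tangent at $z=R$. The map
$$\zeta(z)=t\,\frac{R+z}{R-z}\tag{7}$$
sends the region between their boundaries onto the strip $0<\operatorname{Re}\zeta<1$. The large circle goes to $\operatorname{Re}\zeta=0$, the small circle goes to $\operatorname{Re}\zeta=1$, and $\zeta(-1)=\gamma(t)$. Hadamard's three-lines theorem gives $|h(-1)|\le E_t^{1-\gamma(t)}S_t^{\gamma(t)}$. ∎

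*Proof of Theorem 3.2.* By (5) and the Cauchy–Schwarz inequality,
$$D_k(A,B)\le\int|\xi|^k\,d|\nu|\le\Big(2\beta(A,B)\int|\xi|^{2k}\,d|\nu|\Big)^{1/2}.$$
With (3), this proves necessity.

Conversely, suppose that the suprema of the $D_k$ tend to $0$ but $\beta_{p,q}(r)$ does not. Then there are $r_i\to\infty$, pairs $(A_i,B_i)\in\mathcal S_{p,q}(r_i)$ and real functions $f_i$ bounded by $1$ such that $|\int f_i\,d\nu_i|\ge\varepsilon>0$. Let $h^{(i)}$ be the sequences given by Lemma 3.4.

Their absolute moments of each order are bounded uniformly in $i$. Hence a subsequence converges to some sequence $h$ in all the norms $\sum_j|h_j|j^n$. The limit satisfies $|\sum_j(-1)^jh_j|\ge\varepsilon$, and $\sum_jh_jj^n=0$ for all $n$.

The positive and negative parts of $h$ are thus measures on $[0,\infty)$ with the same moments, bounded by $C^{n+1}M_{n+1}$. By (4), applied to $x_n=M_{n+1}^{-1/(2n+2)}$, these moments satisfy Carleman's condition. So $h=0$, a contradiction. ∎

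## 4. Application to point processes with decaying correlations

We now take $M_n=\lambda^n(n!)^a$ and assume that, for all $m,n\ge1$ and almost all $(x,y)$,
$$|\rho_{m+n}(x,y)-\rho_m(x)\rho_n(y)|\le M_mM_n\,\phi(r)\quad\text{if }\operatorname{dist}(x,y)>r.\tag{D}$$
Here $\operatorname{dist}(x,y)=\min_{i,j}\|x_i-y_j\|$. A bound with $M_{m+n}$ in place of $M_mM_n$ implies (D) once $\lambda$ is replaced by $2^a\lambda$.

**Theorem 4.1.** *Let $1\le a\le2$ and $\lambda,p,q>0$, and put $\theta=\lambda\max(p,q)$. Assume (G). Let $r>0$ be such that (D) holds with $0<\phi(r)\le e^{-2}$, and put $L=\log(1/\phi(r))$. Then*
$$\beta_{p,q}(r)\le\begin{cases}C\,\phi(r)&\text{if }a=1\text{ and }\theta<1/2,\\[2pt] C\,L^2\,\phi(r)^{1/(\theta(2\theta+1))}&\text{if }a=1\text{ and }\theta\ge1/2,\\[2pt] C\exp(-cL^{2/a-1})&\text{if }1<a<2,\\[2pt] C\,L^{-c}&\text{if }a=2.\end{cases}$$
*The constants depend only on $a,\lambda,C_0,p,q$.*

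*Proof.* Fix $(A,B)\in\mathcal S_{p,q}(r)$ and write $\phi=\phi(r)$. By (D),
$$D_k(A,B)\le(k+1)\,\theta^k(k!)^{a-1}\phi.\tag{8}$$

*The case $a=1$.* For $t\theta<1$, (8) gives $S_t\le(1-t\theta)^{-2}\phi$. Expanding $(1+t)^N$ by the binomial formula, we also get
$$E_t\le2\,\mathbb E[(1+t)^{N(A)}]\,\mathbb E[(1+t)^{N(B)}]+S_t\le C(1-t\theta)^{-2}.$$
Theorem 3.1 yields $\beta(A,B)\le C(1-t\theta)^{-2}\phi^{\gamma(t)}$ provided $t\le2$. If $\theta<1/2$, take $t=2$. Otherwise take $t=(1-1/L)/\theta$. Since $0\le\gamma'\le1$, we then have $\phi^{\gamma(t)}\le e^2\phi^{\gamma(1/\theta)}$, and $\gamma(1/\theta)=1/(\theta(2\theta+1))$.

*The case $1<a\le2$.* Let $(h_j)$ be given by Lemma 3.4. It suffices to bound $\sum_j|h_j|$. By that lemma and (8),
$$\sum_j|h_j|j^n\le C^{n+1}(n!)^a,\qquad\Big|\sum_jh_jj^n\Big|\le C^n(n!)^a\phi.\tag{9}$$
As in the classical treatment of moments on the half-line, consider the even function
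$$\Phi(s)=\sum_jh_j\cos(s\sqrt j).$$
It is bounded by $C$ on $\mathbb R$, and its Taylor coefficient of order $2n$ is $(-1)^n\sum_jh_jj^n/(2n)!$. We claim that
$$|\Phi|\le Ce^{-T^2}\text{ on }[-T,T],\quad\text{where }T=\begin{cases}cL^{1-a/2}&\text{if }a<2,\\ c\log L&\text{if }a=2.\end{cases}\tag{10}$$

If $a<2$, then (9) shows that $\Phi$ is entire and that
$$|\Phi(s)|\le\phi\sum_n\frac{(C|s|^2)^n}{(n!)^{2-a}}\le C\phi\exp\big(C|s|^{2/(2-a)}\big).$$
For $c$ small, this is at most $Ce^{-L/2}$ on $[-T,T]$, and $T^2\le L/2$.

If $a=2$, then (9) provides $\delta>0$ such that $\Phi$ is holomorphic and bounded by $C$ on $|\operatorname{Im}s|\le\delta$, and bounded by $C\phi$ on $|s|\le\delta$. The function
$$\Phi(s)\exp\big(Le^{-\pi s/(2\delta)}\big)$$
is bounded on the half-strip $\operatorname{Re}s\ge0$, $|\operatorname{Im}s|\le\delta$, and has modulus at most $C$ on its three sides. By the Phragmén–Lindelöf principle, the same bound holds inside. With $T=(\delta/\pi)\log L$, we obtain $|\Phi|\le Ce^{-\sqrt L}\le Ce^{-T^2}$ on $[-T,T]$. This proves (10).

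For $\operatorname{Re}w>0$, the Gaussian integral gives
$$\sum_jh_je^{-wj}=\frac1{\sqrt{4\pi w}}\int_{\mathbb R}e^{-s^2/(4w)}\Phi(s)\,ds.$$
If $w=1+iy$ with $|y|\le\pi$, then $\operatorname{Re}(1/(4w))\ge1/44$. By (10), the right side is then at most $Ce^{-T^2/44}$ in modulus. Taking Fourier coefficients in $y$ gives $|h_j|\le Ce^{j-T^2/44}$.

On the other hand, Markov's inequality and the first bound in (9), optimized over $n$, give $\sum_{j>J}|h_j|\le C\exp(-cJ^{1/a})$. With $J=T^2/88$, we conclude that
$$\sum_j|h_j|\le Ce^{-T^2/88}+C\exp(-cT^{2/a})\le C\exp(-cT^{2/a}).$$
The two values of $T$ give the last two bounds. ∎

For example, let $X$ be a permanental process with bounded kernel $K$, so that $\rho_n(x)$ is the permanent of $(K(x_i,x_j))_{i,j}$. Put $\omega(r)=\sup_{\|x-y\|\ge r}|K(x,y)|$. A permutation that does not preserve two groups of points has at least two factors linking them. The left side of (D) is therefore at most $(m+n)!\,\|K\|_\infty^{m+n-2}\omega(r)^2$. So (G) and (D) hold with $a=1$, $\lambda=2\|K\|_\infty$ and $\phi=\omega^2/\|K\|_\infty^2$. In particular, $X$ is β-mixing whenever $\omega(r)\to0$, even if $\mathbb E[4^{N(A)}]$ is infinite.

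## 5. Optimality

The next theorem shows that the condition of Theorem 3.2 and the losses in Theorem 4.1 are unavoidable, even for stationary processes.

**Theorem 5.1.** *Let $d\ge1$ and $p,q>0$.*

*(i) Let $(M_n)$ be admissible with $\sum M_n^{-1/(2n)}<\infty$. There is a stationary simple point process that satisfies (G), satisfies (D) with $\phi(r)=0$ for all large $r$, and has $\inf_r\beta_{p,q}(r)>0$.*

*(ii) Let $M_n=\lambda^n(n!)^a$ with $1\le a\le2$, and assume $\theta=\lambda\max(p,q)\ge1/2$ if $a=1$. Let $\phi=e^{-L}$, where $L$ is continuous, increases strictly to infinity, and satisfies $L(r+1)\sim L(r)$. There is a stationary simple point process satisfying (G) such that, for all large $r$, (D) holds and*
$$\beta_{p,q}(r)\ge\begin{cases}\phi(r)^{1/(\theta(2\theta+1))+o(1)}&\text{if }a=1,\\[2pt] \exp(-CL(r)^{2/a-1})&\text{if }1<a<2,\\[2pt] L(r)^{-C}&\text{if }a=2.\end{cases}$$

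Taking $a=1$ and $\theta$ slightly below $1/t$ shows that, for $0<t<2$, the exponent $\gamma(t)$ in Theorem 3.1 cannot be increased.

In our examples, the sizes of clusters depend on the configuration far away, in a way that has very little effect on their moments. By symmetry we assume $p\ge q$. Constants may now also depend on $d$ and $\phi$, but not on $k$ or $r$.

For a real power series $F(z)=\sum f_jz^j$ with rapidly decreasing coefficients, put
$$F^\sharp(z)=\sum_j|f_j|z^j,\qquad[F]=\sum_{n\ge0}\frac{|F^{(n)}(1)|}{p^nM_n}.$$
By (2), the norm $\sum_n|a_n|/M_n$ is submultiplicative on formal series $\sum_na_ns^n/n!$. In particular $[F_1F_2]\le[F_1][F_2]$. The first two lemmas construct series for which $[F]$ is much smaller than $F(-1)$. The third turns them into point processes.

**Lemma 5.2.** *Let $(\sigma_l)_{l\ge1}$ be positive and nondecreasing, with $\sigma_l/\sqrt l\to\infty$ and $\sigma_{2n+2}^{2n+2}\le C_1^{n+1}M_n$ for $n\ge0$. Fix $\varepsilon>0$ with $18C_1\varepsilon^2\le p$, and put $\Theta(s)=\sup_{l\ge0}(|s|/(\varepsilon\sigma_l))^l$. Let $g\ge0$ be a Schwartz function on $\mathbb R$ such that $|g^{(l)}|\le(\varepsilon\sigma_l)^lG$ for some function $G$ and all $l\ge0$. Then*
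$$F(z)=\frac1{\sqrt{\pi(1-z)}}\int_{\mathbb R}g(s)\exp\Big(-\frac{s^2}2\,\frac{1+z}{1-z}\Big)ds\tag{11}$$
*has rapidly decreasing Taylor coefficients, and*
$$[F]\le C\,G(0),\qquad[F^\sharp]\le C\,\|\Theta G\|_{L^2},$$
*where $C$ does not depend on $g$ or $G$.*

*Proof.* We use standard facts on the orthonormal Hermite functions $\psi_m$ [14]. They satisfy $|\psi_m(0)|\le1$, with $\psi_m(0)=0$ for odd $m$, and $\mathcal H\psi_m=2m\psi_m$ for $\mathcal H=(s-\partial)(s+\partial)$. The Hermite expansion of a Schwartz function has rapidly decreasing coefficients and converges uniformly. By Mehler's formula, $f_j=\psi_{2j}(0)\langle g,\psi_{2j}\rangle$. Therefore
$$\sum_jf_j(4j)^n=\mathcal H^ng(0),\qquad|f_0|\le\|g\|_{L^2},\qquad\sum_{j\ge1}|f_j|j^n\le\|\mathcal H^{n+1}g\|_{L^2},\tag{12}$$
the last bound following from the Cauchy–Schwarz inequality.

Write $\mathcal H^n$ as a combination of the operators $s^i\partial^l$, using $\partial s=s\partial+1$. Its coefficients are bounded in modulus by those of
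$$(s+\partial)^{2n}=\sum_{i+l+2j=2n}\frac{(2n)!}{i!\,l!\,j!\,2^j}\,s^i\partial^l.$$
Since $(2j)!/(j!\,2^j)\le(2n)^j$, the multinomial formula gives
$$|\mathcal H^ng(s)|\le\big(|s|+\varepsilon\sigma_{2n}+\sqrt{2n}\big)^{2n}G(s)\le C(3\varepsilon\sigma_{2n})^{2n}\,\Theta(s)G(s).\tag{13}$$
By the choice of $\varepsilon$, we have $(3\varepsilon\sigma_{2n+2})^{2n+2}\le(p/2)^{n+1}M_n$. So (12) and (13) give the bound on $[F^\sharp]$.

Next, $|F(1)|=g(0)\le G(0)$. For $n\ge1$, put $y_n=(\varepsilon\sigma_{2n}+\sqrt{2n})^2$. By (12) and (13), $|\sum_jf_jj^i|\le y_n^i\,G(0)$ for all $i\le n$. Expanding $j(j-1)\cdots(j-n+1)$ in powers of $j$, we obtain
$$|F^{(n)}(1)|\le(y_n+n)^nG(0)\le C(3\varepsilon\sigma_{2n+2})^{2n+2}G(0).$$
Summing gives the bound on $[F]$. ∎

**Lemma 5.3.** *In the setting of Theorem 5.1(ii), for each large integer $k$ there is a real power series $F_k$, nonnegative on $[-1,1]$, such that*
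$$F_k(1)=0,\qquad[F_k^\sharp]\le k^{-2},\qquad[F_k]\le k^{-2}e^{-k},\qquad F_k\ge b_k\text{ on }[-1,-1+1/k].$$
*Here $b_k=k^{-C}e^{-\gamma(1/\theta)k}$ if $a=1$, $b_k=\exp(-Ck^{2/a-1})$ if $1<a<2$, and $b_k=k^{-C}$ if $a=2$.*

*Proof.* Suppose first that $a=1$. Let $t=1/\theta$ and $R=1+t$, and let $\zeta$ be as in (7). Put
$$F(z)=(R-z)^2e^{-k\zeta(z)}.$$
Both $F$ and $F'$ are bounded by $Ck$ on $|z|<R$, and by $Cke^{-k}$ on $|z-1|<t$. For a holomorphic function on a disc of radius $\varrho$, with Taylor coefficients $a_n$ at the centre, Parseval's identity and the Cauchy–Schwarz inequality give
$$\sum_n|a_n|\varrho^n\le\sup|F|+2\varrho\sup|F'|.$$
Applied to the two discs, this yields $[F^\sharp]\le Ck$ and $[F]\le Cke^{-k}$. Also $F\ge ce^{-\gamma(t)k}$ on $[-1,-1+1/k]$. We take $F_k=ck^{-3}(1-z)F$ with $c$ small.

Now let $1<a\le2$. We apply Lemma 5.2 with $\sigma_l=l^{a/2}$. There is a nonzero function $g_0\ge0$ with
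$$|g_0^{(l)}(s)|\le C(\varepsilon\sigma_l)^le^{-W(|s|)},\qquad W(s)=\begin{cases}cs^{2/(2-a)}&\text{if }a<2,\\ ce^{cs}&\text{if }a=2.\end{cases}$$
For $a<2$, the nontriviality of the Gelfand–Shilov space $S^{a/2}_{1-a/2}$ [3, Chapter IV, §8] provides a nonzero function whose $l$-th derivative is bounded by $C^{l+1}l^{al/2}\exp(-c|s|^{2/(2-a)})$. Its squared modulus satisfies bounds of the same form. For $a=2$, take $\exp(-\cosh s)$ and apply Cauchy's estimates on discs of radius $1$. In both cases, a dilation of the variable produces the factor $\varepsilon^l$.

Define $T$ by $W(T)=k$. Then $T\le Ck^{1-a/2}$ if $a<2$, and $T\le C\log k$ if $a=2$. Let $F$ be given by (11) with $g(s)=g_0(s-T)$. Since $\Theta(s)\le\exp(C|s|^{2/a})$ and $W$ grows faster than $s^2$, Lemma 5.2 gives
$$[F]\le Ce^{-k},\qquad[F^\sharp]\le C\exp(CT^{2/a}).$$
On $[-1,-1+1/k]$, we have $F\ge c\int g_0(s)e^{-(s+T)^2/(2k)}\,ds\ge c$, because $T^2\le Ck$. We take $F_k=ck^{-2}\exp(-CT^{2/a})(1-z)F$. ∎

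Let $Q'\subset Q$ be the cubes of volumes $q$ and $p$ centred at the origin. Let $\Delta$ be the diameter of $Q$, and let $\mathbf e$ be a unit vector.

Consider series $F_k=\sum_jf_{k,j}z^j$ with $F_k(1)=0$ and $\sum_k[F_k^\sharp]<\infty$, and measurable functions $\eta_k:\mathbb R^d\to\{0,1\}$. We define a Poisson cluster process $\Xi^\eta$ as follows. Independently for each $j\ge1$, the centres of the clusters of size $j$ form a Poisson process with intensity
$$x\longmapsto\sum_k\big(|f_{k,j}|+\eta_k(x)f_{k,j}\big).$$
A cluster of size $j$ centred at $x$ consists of $j$ independent uniform points of $x+Q$.

For a bounded Borel set $A$ and $z\in[-1,1]$, put $z_A(x)=1-(1-z)\,\mu(A\cap(x+Q))/p$. The generating functional of the Poisson process gives
$$\mathbb E\big[z^{|\Xi^\eta\cap A|}\big]=\exp\sum_k\int\Big(F_k^\sharp(z_A(x))-F_k^\sharp(1)+\eta_k(x)F_k(z_A(x))\Big)dx.\tag{14}$$

**Lemma 5.4.** *The restrictions of $\Xi^\eta$ to sets at distance greater than $\Delta$ are independent. Its intensity functions satisfy $\rho_n^\eta\le CM_n$. If $\eta_k=\eta_k'$ for all $k\le K$, then*
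$$|\rho_n^\eta-\rho_n^{\eta'}|\le CM_n\sum_{k>K}[F_k].$$
*The constant does not depend on $n$, $K$, $\eta$ or $\eta'$.*

*Proof.* No cube $x+Q$ meets two sets at distance greater than $\Delta$, which gives the independence.

The function $\rho_n^\eta$ is the sum, over all partitions of its arguments, of the products over the blocks of the factorial cumulant densities
$$\kappa_i^\eta(x_1,\dots,x_i)=p^{-i}\sum_k\int\mathbf 1_{\{x_1,\dots,x_i\in x+Q\}}\Big((F_k^\sharp)^{(i)}(1)+\eta_k(x)F_k^{(i)}(1)\Big)dx.$$
These satisfy
$$0\le\kappa_i^\eta\le\kappa_i:=2p^{1-i}\sum_k(F_k^\sharp)^{(i)}(1),\qquad|\kappa_i^\eta-\kappa_i^{\eta'}|\le\delta_i:=p^{1-i}\sum_{k>K}|F_k^{(i)}(1)|.$$
Put $\kappa(s)=\sum_{i\ge1}\kappa_is^i/i!$ and $\delta(s)=\sum_{i\ge1}\delta_is^i/i!$. By the exponential formula, $\rho_n^\eta/n!$ is at most the $n$-th coefficient of $e^{\kappa(s)}$. Changing one block at a time, $|\rho_n^\eta-\rho_n^{\eta'}|/n!$ is at most the $n$-th coefficient of $\delta(s)e^{\kappa(s)}$.

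In the submultiplicative norm introduced above, $\kappa$ has norm at most $2p\sum_k[F_k^\sharp]$, and $\delta$ has norm at most $p\sum_{k>K}[F_k]$. Both bounds follow. ∎

*Proof of Theorem 5.1(i).* For $n\ge0$, put
$$\sigma_{2n+1}=\sigma_{2n+2}=(M_n/M_1^n)^{1/(2n+2)}.$$
This sequence is nondecreasing, and $\sum1/\sigma_l<\infty$ by (4). Hence $\sigma_l/l\to\infty$, and Lemma 5.2 applies.

An infinite convolution of uniform densities on intervals of lengths $2/(\varepsilon\sigma_l)$, the first one taken twice, is a nonzero compactly supported smooth function $g\ge0$ with $|g^{(l)}|\le C\prod_{i\le l}\varepsilon\sigma_i$ [6, Theorem 1.3.5]. Translate it so that its support avoids $0$, and let $G$ be a multiple of the indicator of this support. The series (11) then satisfies $[F]=0$, $[F^\sharp]<\infty$, and $F>0$ on $[0,1)$.

Use this single series, and let $X=\Xi^\eta$, where $\eta$ is constant in space and equals $0$ or $1$ with probability $1/2$. This process is stationary. By Lemma 5.4, both values of $\eta$ give the same intensity functions. These are therefore the intensity functions of $X$. They satisfy (G) and factorize at distances greater than $\Delta$.

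For large $s$, the events $\{N(Q)=0\}$ and $\{N(s\mathbf e+Q')=0\}$ are independent given $\eta$. By (14), their conditional probabilities do not depend on $s$ and are strictly larger for $\eta=1$ than for $\eta=0$. Their covariance is thus a positive constant. ∎

*Proof of Theorem 5.1(ii).* We use the series of Lemma 5.3 for $k\ge k_0$. Define $r_k$ by $L(r_k+2\Delta)=k$, with $k_0$ so large that $r_{k_0}>3\Delta$. Let $Y$ be a Poisson process of unit intensity, and set
$$\eta_k^Y(x)=\mathbf 1_{\{Y\cap(x+r_k\mathbf e+Q)=\emptyset\}},\qquad X=Y\cup\Xi^{\eta^Y},$$
where the clusters are sampled given $Y$. The process $X$ is stationary and simple.

*Step 1: conditions (G) and (D).* The multivariate Mecke formula [8, Theorem 4.4] gives
$$\rho_n(x)=\sum_{Z\subset x}\mathbb E\Big[\rho_{n-|Z|}^{\,\eta^{Y\cup Z}}(x\setminus Z)\Big].\tag{15}$$
By (2), $\sum_i\binom niM_{n-i}\le M_n\sum_i1/M_i\le CM_n$. Hence Lemma 5.4 implies (G).

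Let $X^K$ be the process obtained by replacing $\eta_k^Y$ by $0$ for $k>K$. Let $\rho_n^K$ be its intensity functions, and put $\varepsilon_K=\sum_{k>K}[F_k]$. By (15) and Lemma 5.4,
$$|\rho_n-\rho_n^K|\le CM_n\varepsilon_K.$$
When $\operatorname{dist}(x,y)>\Delta$, the functions under the expectation in (15) factorize over $x$ and $y$. The same estimates then give
$$|\rho_{m+n}(x,y)-\rho_{m+n}^K(x,y)|\le CM_mM_n\varepsilon_K.$$

The restriction of $X^K$ to a set $A$ involves only the clusters centred in $A+Q$ and the points of $Y$ in $A\cup\bigcup_{k\le K}(A+r_k\mathbf e+2Q)$. So the restrictions of $X^K$ to sets at distance greater than $r_K+2\Delta$ are independent, and its intensity functions factorize at such distances.

For large $r$, take $K=\lfloor L(r)\rfloor$, so that $r_K+2\Delta\le r$. The left side of (D) is then at most $CM_mM_n\varepsilon_K$. Since $\varepsilon_K\le2K^{-2}\phi(r)$, condition (D) holds for all large $r$.

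*Step 2: the lower bound.* Fix a large $k$ and let $A=Q$ and $B=r_k\mathbf e+Q'$. With $\eta=\eta^Y$, let $U(Y)$ be the value of (14) for $A$ and $z=-1$, and let $V(Y)$ be its value for $B$ and $z=0$.

Both functions take values in $[c,1]$. Both are nonincreasing in $Y$, because every $F_l$ is nonnegative on $[-1,1]$. Since every $r_l$ exceeds $3\Delta$, the function $U$ does not depend on $Y\cap A$, and $V$ does not depend on $Y\cap(A\cup B)$. Given $Y$, the cluster points in $A$ and in $B$ are independent. It follows that
$$\begin{aligned}\operatorname{Cov}\big((-1)^{N(A)},\mathbf 1_{\{N(B)=0\}}\big)&=e^{-2p-q}\big(\mathbb E[U(Y\setminus B)V(Y)]-\mathbb E[U(Y)]\,\mathbb E[V(Y)]\big)\\&\ge e^{-2p-q}\,\mathbb E[V(Y)]\;\mathbb E[U(Y\setminus B)-U(Y)].\end{aligned}$$
The last step is the Harris–FKG inequality: bounded nonincreasing functions of a Poisson process are nonnegatively correlated [8, Theorem 20.4].

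We now use $e^s-1\ge s$ and keep only the term of index $k$ in (14). This gives
$$U(Y\setminus B)-U(Y)\ge c\int\big(\eta_k^{Y\setminus B}(x)-\eta_k^Y(x)\big)\,F_k\Big(1-\frac{2\mu(Q\cap(x+Q))}p\Big)dx,$$
with a nonnegative integrand. For $\|x\|\le c/k$, the argument of $F_k$ lies in $[-1,-1+1/k]$, and $\mu(Q'\cap(x+Q))\ge q/2$. For such $x$,
$$\mathbb E\big[\eta_k^{Y\setminus B}(x)-\eta_k^Y(x)\big]\ge e^{-p}(e^{q/2}-1).$$
The covariance above is at most $2\beta(A,B)$, so $\beta(A,B)\ge ck^{-d}b_k$.

Finally, for large $r$ take $k=\lceil L(r+4\Delta)\rceil$. Then $\operatorname{dist}(A,B)\ge r_k-\Delta>r$, and $k\sim L(r)$. The values of $b_k$ in Lemma 5.3 give the three lower bounds. ∎
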